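\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\F}{{\cal F}}
\newcommand{\G}{{\cal G}}
\newcommand{\y}{{\tilde y}}
\newcommand{\dd}{{\bar d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\mathbb E}}
\newcommand{\nsep}{n_{sep}(d,\cup_{\leq s},t)}
\newcommand{\ncf}{n_{cf}(d,\cup_{\leq s},t)}
\newcommand{\npcf}{n_{cf}(p,d,\cup_{\leq s},t)}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}
\title{The Leading Constant for the Number of Positive Responses in Non-Adaptive Group Testing with Many Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\em Group testing} asks to identify up to $d$ defectives among $n$ items by testing pools of items. Let $\y(d,n,t)$ be the least worst-case number of positive responses of a non-adaptive algorithm that does so with $t$ tests. De Bonis gave upper and lower bounds on this quantity. For $d\geq 3$ they are asymptotically at least a factor 4 apart, and for some parameters their ratio is unbounded. We prove that
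$$\y(d,n,t)=(1+o(1))\,\frac{c_d\log n}{\log\big(t/(d\log n)\big)},\qquad c_2=3,\quad c_d=d(d-1)\ \mbox{ for } d\geq 3,$$
whenever $t\geq d^2\log n\cdot\min\{d,\log n\}$, $t/\log n\to\infty$ and $t=n^{o(1)}$. Here $d$ may be fixed or grow with $n$. For the lower bound the first condition can be relaxed to $t\geq d^2\log n$. The main step is a new bound on cover free families in which the unions of $d$ members are small, while the members themselves may be large. We also find the leading term of $\y$ in certain ranges where $n$ is polynomial in $t$, and the leading term of the logarithm of the maximum size of $(p,d)$-cover free families with unions of size at most $s$, when $p\le t$, $ps/(d(d+p))\to\infty$ and $\log 2d=o(\log(t/s))$.
\end{abstract}

\section{Introduction}

{\em Group testing} is the problem of finding the defective items of a population by means of tests on subsets, called {\em pools}. The response to a test is positive exactly when the pool contains a defective. The problem goes back to Dorfman's work on blood screening \cite{dor}. An algorithm is {\em non-adaptive} if it fixes all pools before seeing any response. Since the work of Kautz and Singleton \cite{ks}, such algorithms have been studied through separable and cover free families of sets \cite{dyry,eff}.

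The usual measure of cost is the number of tests. De Bonis \cite{db} considered situations in which a positive test is much more expensive than a negative one, because it wears out the equipment or exposes the operator to a hazard. One then allows a certain total number $t$ of tests and asks how small the number of positive responses can be kept. She obtained bounds for adaptive, non-adaptive and two-stage algorithms. In the adaptive case the asymptotically optimal constant was found by Damaschke \cite{dam}. This paper deals with the non-adaptive case, the only one of the three in which the bounds of \cite{db} do not match even in order of magnitude.

\subsection{Summary of results}

Let $\y=\y(d,n,t)$ be the least worst-case number of positive responses of a non-adaptive algorithm that finds up to $d$ defectives among $n$ items with at most $t$ tests. Up to lower order terms, Theorems 6 and 9 of \cite{db} state that for $d\geq 3$ and $t\geq 2\y$,
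\begin{equation}\label{eq:old}
\left(\left\lfloor\frac{d-1}2\right\rfloor^2+\left\lfloor\frac{d-1}2\right\rfloor\right)\frac{\log n}{\log\frac{et(d^2-1)}{4\y}}\ \leq\ \y\ \leq\ \frac{d(d+1)\log n}{\log\frac{et}{\y}}.
\end{equation}
The coefficients differ by a factor of at least 4, and the denominators differ by a factor that is unbounded when $t/\y=d^{o(1)}$.

Our main result, Theorem \ref{thm:main}, identifies the correct coefficient and the correct denominator. Put
$$c_2=3,\qquad c_d=d(d-1)\quad\mbox{for } d\geq 3.$$
If $t/\log n\to\infty$, $t=n^{o(1)}$ and $t\geq d^2\log n\cdot\min\{d,\log n\}$, then
\begin{equation}\label{eq:new}
\y(d,n,t)=(1+o(1))\,\frac{c_d\log n}{\log\frac{t}{d\log n}}.
\end{equation}
Neither side of (\ref{eq:old}) is tight. For instance, let $d\to\infty$, $d=n^{o(1)}$ and $t=\lceil d^3\log n\rceil$. Measured in units of $d^2\log n/\log d$, the bounds in (\ref{eq:old}) are $1/12$ and $1$, and the true value is $1/2$.

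The lower bound in (\ref{eq:new}) remains valid when the last condition is weakened to $t\geq d^2\log n$. We do not know whether it is attained throughout this larger range. In particular, we do not close the classical gap of order $\log d$ for the total number of tests.

We also treat two other ranges of parameters.
\begin{itemize}
\item When $n$ is polynomial in $t$, the function $\y$ has plateaus (Theorem \ref{thm:steps}). For fixed $k\ge1$, $d\to\infty$ and $d(t/d)^k\ll n\ll (t/d)^{k+1}$, it equals $(1+o(1))kd^2$. For fixed $d\geq5$, $k\geq 2$ and $t^k\ll n\ll t^{k+1}$, it is eventually exactly $d((d-1)k+1)$. The upper bound in the second statement uses a construction of \cite{lsz}.
\item Consider $(p,d)$-cover free families on $t$ points in which any $d$ members cover at most $s$ points. If $p\leq t$, $ps/(d(d+p))\to\infty$ and $\log 2d=o(\log(t/s))$, then the logarithm of their maximum size is $(1+o(1))\frac{p}{d(d+p-1)}\,s\log\frac ts$ (Theorem \ref{thm:pd}). Theorems 4 and 7 of \cite{db} place the coefficient between $\frac{p}{d(d+p)}$ and $\frac{4p}{d(d+2)}$ when $2p$ divides $d$, and between $\frac{p}{d(d+p)}$ and $\frac1d$ when $d<2p$.
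\end{itemize}

Sharp results were known under a different constraint, namely that every item takes part in $w$ tests, or in at most $w$ tests. See Erd\H{o}s, Frankl and F\"uredi \cite{eff}, Frankl and F\"uredi \cite{ff86,ff87}, Inan, Kairouz and \"Ozg\"ur \cite{iko}, Shangguan and Tamo \cite{st}, and Liu, Shangguan and Zhang \cite{lsz}. For codes over large alphabets, see Gao and Ge \cite{gg}, Blackburn \cite{bl}, and D'yachkov, Polyanskii, Vorobyev and Shchukin \cite{dpvs}. Such designs give at most $dw$ positive responses, and our constructions are adapted from this literature and from \cite{ks}. The impossibility results do not carry over. A design with at most $s$ positive responses may put every item in far more than $s/d$ pools, provided that many pools are shared. The contribution of this paper is to show that, in the ranges above, such designs are asymptotically no better. The recent proofs of the Erd\H{o}s--Frankl--F\"uredi conjecture \cite{hl,hz} bound the total number of tests, and do not address the number of positive ones.

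The idea is that a point which lies in many members of a family adds little to the size of a union, but is also likely to be covered by accident when we try to cover one member by others. Lemma \ref{lem:robust} shows that the second effect pays for the first. Its proof chooses the covering members so as to maximize a potential which rewards repeated coverage of a point, at a rate tuned to the frequency of that point. Maximizing such an auxiliary potential in place of the coverage is an idea from non-oblivious local search; see Filmus and Ward \cite{fw} and, for harmonic potentials, Gupta, Lee and Li \cite{gll}.

Section \ref{sec:cover} contains the definitions. In Section \ref{sec:bounds} we prove the upper bounds on the sizes of the families and then give the constructions. In Section \ref{sec:optimal} we combine them.

\section{Cover free families and group testing}\label{sec:cover}

We write $[t]=\{1,\ldots,t\}$, and $\log$ is to base 2. In asymptotic statements all parameters vary along a sequence, unless they are said to be fixed. We write $a\ll b$ for $a=o(b)$ and $a\sim b$ for $a=(1+o(1))b$.

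\begin{definition}
Let $\F$ be a family of subsets of $[t]$. It is {\em $\dd$-separable} if distinct subfamilies with at most $d$ members have distinct unions. It is {\em $(p,d)$-cover free} if the union of $p$ distinct members is never contained in the union of at most $d$ other members, and {\em $d$-cover free} if this holds with $p=1$. It is {\em $(d,s)$-bounded} if every union of at most $d$ members has at most $s$ elements.
\end{definition}

As in \cite{db}, we denote by $\nsep$, $\npcf$ and $\ncf$ the maximum size of a $(d,s)$-bounded family on $[t]$ that is, respectively, $\dd$-separable, $(p,d)$-cover free and $d$-cover free. Throughout, $s$ is a positive integer and $s\leq t$.

Represent each item by the set of tests in which it takes part. The positive tests are then the union of the sets of the defectives. Hence $\y(d,n,t)$ is the least $s$ with $\nsep\geq n$, and we put $\y=\infty$ if there is none. A $d$-cover free family is $\dd$-separable, and a $\dd$-separable family is $(d-1)$-cover free \cite{ks}.

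We shall use the following estimate, valid for $0<z\leq1$ and real $k\geq 0$:
\begin{equation}\label{eq:count}
\sum_{0\le i\leq k}\binom Ni\leq z^{-k}(1+z)^N\leq z^{-k}e^{zN}.
\end{equation}
The {\em frequency} of a point $i$ in a nonempty family is the fraction of members that contain $i$.

\begin{lemma}\label{lem:freq}
Let $\F$ be a nonempty $(d,s)$-bounded family on $[t]$ with frequencies $f_1,\ldots,f_t$. Then
\begin{equation}\label{eq:freq}
\sum_{i=1}^t\big(1-e^{-df_i}\big)\leq s.
\end{equation}
Moreover, for $0<\eps\leq 1$ there is a set $H\subseteq[t]$ with $|H|\leq 2s/\eps$ such that at least $\eps|\F|/2$ members $F$ satisfy $|F\setminus H|\leq(1+\eps)^2s/d$.
\end{lemma}
\begin{proof}
The union of $d$ independent uniformly random members has expected size $\sum_i(1-(1-f_i)^d)$. This gives (\ref{eq:freq}). Since $1-e^{-u}\geq u/(1+u)$ for $u\geq0$, we get $\sum_i df_i/(1+df_i)\leq s$.

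Let $H=\{i: df_i>\eps\}$. Every point of $H$ contributes at least $\eps/2$ to the last sum, so $|H|\leq 2s/\eps$. Every other point contributes at least $df_i/(1+\eps)$, so the average of $|F\setminus H|$ is at most $(1+\eps)s/d$. By Markov's inequality, the stated bound holds for a fraction of at least $\eps/(1+\eps)\geq\eps/2$ of the members.
\end{proof}

\section{Bounds for families with small unions}\label{sec:bounds}

\subsection{Negative results for large $d$}

We begin with the weights that define the potential.

\begin{lemma}\label{lem:weights}
For $u\geq0$ put $a=e^{-u}$, $b=1-a-au$, and
$$\Delta(m)=\frac am+\frac{2(1-a)}{m(m+1)},\qquad m=1,2,\ldots$$
Then $b\geq0$, $\Delta(1)=1$ and $0<\Delta(m+1)\leq\frac m{m+1}\Delta(m)$. Moreover, for all $m\geq1$, $\lambda\geq1$ and $v>0$,
\begin{equation}\label{eq:weights}
\lambda m\Delta(m)-v\Delta(m+1)\leq\lambda^2\Big(a+\frac bv\Big).
\end{equation}
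\end{lemma}
\begin{proof}
The sequence $m\Delta(m)=a+2(1-a)/(m+1)$ is positive and non-increasing, and starts at 1. This proves the claims about $\Delta$ other than (\ref{eq:weights}). Next,
$$b=1-a+a\ln a\geq\frac{3(1-a)^2}{2(2+a)}\ge0.$$
This inequality is familiar from proofs of Pinsker's inequality. To check it, note that the difference between its two sides vanishes at $a=1$ together with its first derivative. The second derivative is $1/a-27/(2+a)^3$, which is non-negative by the AM--GM inequality. Furthermore,
$$(m+1)^2\Delta(m+1)=(m+1)a+\frac{2(m+1)}{m+2}(1-a)\geq 2a+\frac43(1-a)=\frac23(2+a).$$
Multiplying the two estimates gives $b\,\Delta(m+1)\geq(1-a)^2/(m+1)^2$. Therefore
$$\lambda m\Delta(m)\leq\lambda a+2\lambda\sqrt{b\,\Delta(m+1)}\leq\lambda^2 a+\frac{\lambda^2b}v+v\Delta(m+1).\qedhere$$
\end{proof}

The next lemma is the core of the paper. It makes no assumption of uniformity on the family.

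\begin{lemma}\label{lem:robust}
Let $j,k,r$ be positive integers with $k\leq r$, and let $\G$ be a $(j,s)$-bounded family on $[t]$ with $|\G|\geq2$. Suppose that every member has at least $r$ points outside any union of at most $j$ other members. Then
$$s\geq j^2k\left(1-\frac{(j+1)\binom tk}{|\G|\binom rk}\right).$$
\end{lemma}
\begin{proof}
Let $f_i$ be the frequency of $i$ in $\G$, and let $a_i,b_i,\Delta_i$ be given by Lemma \ref{lem:weights} with $u=jf_i$.

\smallskip\noindent{\em Step 1: a partial cover of each member.}
Fix $F\in\G$. For a sequence $G_1,\ldots,G_j$ of members of $\G\setminus\{F\}$, with repetitions allowed, let $m_i$ be the number of indices $l$ with $i\in G_l$. Choose a sequence that maximizes
$$\Phi=\sum_{i\in F}\ \sum_{m=1}^{m_i}\Delta_i(m).$$
From now on the numbers $m_i$ refer to this sequence, so they depend on $F$ only. Let $R(F)=\{i\in F:m_i=0\}$ and $C(F)=F\setminus R(F)$. By hypothesis $|R(F)|\geq r$.

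Let $G\in\G\setminus\{F\}$. Replacing $G_l$ by $G$ changes $\Phi$ by at least
$$\sum_{i\in F\cap G}\Delta_i(m_i+1)-\sum_{i\in F\cap G_l}\Delta_i(m_i).$$
Indeed, this expression accounts exactly for all points except those of $F\cap G\cap G_l$, and for these the true change is $0\geq\Delta_i(m_i+1)-\Delta_i(m_i)$. By maximality the expression is at most 0. Summing over $l=1,\ldots,j$ we obtain
\begin{equation}\label{eq:exchange}
j\sum_{i\in F\cap G}\Delta_i(m_i+1)\leq\sum_{i\in C(F)}m_i\Delta_i(m_i)\qquad\mbox{for every } G\in\G\setminus\{F\}.
\end{equation}

\smallskip\noindent{\em Step 2: averaging over $G$.}
Let $X$ be a uniformly random member of $\G$, and let $Y$ be a uniformly random $k$-subset of $R(X)$. Fix a value $(F,A)$ that $(X,Y)$ takes with positive probability, and put
$$\pi=\pi(F,A)=\Pr[X=F\mid Y=A],\qquad \mu_i=\mu_i(A)=\Pr[i\in X\mid Y=A].$$
For $i\in F$ we have $\mu_i\geq\pi>0$. Multiply (\ref{eq:exchange}) by $\Pr[X=G\mid Y=A]$ and sum over $G\neq F$. This gives
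$$j\sum_{i\in F}(\mu_i-\pi)\Delta_i(m_i+1)\leq\sum_{i\in C(F)}m_i\Delta_i(m_i).$$
We treat the points on the left in three groups. The $k$ points of $A$ have $\mu_i=1$ and $\Delta_i(m_i+1)=1$. The points of $R(F)\setminus A$ give non-negative terms, which we drop. The points of $C(F)$ satisfy $\Delta_i(m_i+1)\leq m_i\Delta_i(m_i)/2$, and we use this in the terms that contain $\pi$. With $\lambda=1+j\pi/2$ we get
$$(1-\pi)jk\leq\sum_{i\in C(F)}\Big(\lambda m_i\Delta_i(m_i)-j\mu_i\Delta_i(m_i+1)\Big).$$
By (\ref{eq:weights}) with $v=j\mu_i$, the right-hand side is at most $\lambda^2W(F,A)$, where
$$W(F,A)=\sum_{i\in F}\Big(a_i+\frac{b_i}{j\mu_i(A)}\Big).$$
Since $\lambda^{-2}\geq1-j\pi$, it follows that
\begin{equation}\label{eq:W}
W(F,A)\geq jk(1-\pi)(1-j\pi)\geq jk\big(1-(j+1)\pi(F,A)\big).
\end{equation}

\smallskip\noindent{\em Step 3: averaging over $(F,A)$.}
Consider the random variable that equals $1/\mu_i(Y)$ if $i\in X$ and 0 otherwise. Given $Y=A$, its expectation is 1 if $\mu_i(A)>0$, and 0 if $\mu_i(A)=0$. By the definition of $b_i$ and by (\ref{eq:freq}),
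$$\E\,W(X,Y)\leq\sum_{i=1}^t\Big(a_if_i+\frac{b_i}j\Big)=\frac1j\sum_{i=1}^t\big(1-e^{-jf_i}\big)\leq\frac sj.$$
Every value of $(X,Y)$ has probability at most $1/\big(|\G|\binom rk\big)$, and $\sum_F\pi(F,A)=1$ for every possible value $A$ of $Y$. Hence
$$\E\,\pi(X,Y)\leq\frac{\binom tk}{|\G|\binom rk}.$$
Taking expectations in (\ref{eq:W}) completes the proof.
\end{proof}

The members that violate the hypothesis of Lemma \ref{lem:robust} can be counted by the method of own subsets of \cite{eff}.

\begin{theorem}\label{thm:large}
Let $j,h,k$ be positive integers with $hk\leq t$ and $s<j^2k$. Every $(j+h)$-cover free and $(j,s)$-bounded family $\F$ on $[t]$ satisfies
$$|\F|\leq\left(h2^k+\frac{j+1}{1-s/(j^2k)}\right)\left(\frac{et}{hk}\right)^k.$$
\end{theorem}
\begin{proof}
Put $r=hk$ and $\Gamma=\binom tk/\binom rk$, so that $1\leq \Gamma\leq(et/r)^k$. Let $\F_0$ consist of the members $F$ for which some union $U_F$ of at most $j$ other members satisfies $|F\setminus U_F|<r$. For $F\in\F_0$ choose an $r$-set $P_F$ with $F\setminus U_F\subseteq P_F\subseteq[t]$.

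Say that a $k$-set $A$ {\em identifies} $F$ if no other member of $\F$ contains $A\cap F$. In every partition of $P_F$ into $h$ sets of size $k$ some block identifies $F$, since otherwise at most $j+h$ other members would cover $F$. By averaging over all partitions, at least $\binom rk/h$ sets identify $F$. The members identified by a given $A$ have distinct intersections with $A$, so there are at most $2^k$ of them. Hence $|\F_0|\leq h2^k\Gamma$.

The family $\G=\F\setminus\F_0$ has at most one member or satisfies the hypothesis of Lemma \ref{lem:robust}. In both cases $|\G|\leq(j+1)\Gamma/(1-s/(j^2k))$.
\end{proof}

\begin{corollary}\label{cor:large}
Let $0<\eps<1$ and $d\geq16/\eps$. If $k$ is a positive integer with $dk\leq t$ and $s\leq(1-\eps)d^2k$, then
$$\nsep\leq d\left(\frac{90\,t}{\eps^2dk}\right)^k.$$
\end{corollary}
\begin{proof}
Apply Theorem \ref{thm:large} with $h=\lfloor\eps d/4\rfloor-1$ and $j=d-1-h$. We have $h\geq\eps d/8$ and $j^2\geq(1-\eps/2)d^2$, so $s/(j^2k)\leq1-\eps/2$. The first factor in Theorem \ref{thm:large} is thus at most $d(2^k+2/\eps)\leq d(4/\eps)^k$. The second is at most $(8et/(\eps dk))^k$, and $32e<90$.
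\end{proof}

\subsection{Negative results for large $t/s$}

When $d$ is bounded we cannot afford to set aside $h$ of the covering members. Instead we use that, if $t/s$ is large, the frequent points form a very small part of the ground set. This argument works for all $p$. It relies on the following finite form of the Singleton-type bound for list-decoding codes of \cite[Section V]{dpvs}, which we prove for completeness.

\begin{lemma}\label{lem:chain}
Let $p,d$ be positive integers and $M=d+p-1$. Let $(F_x)_{x\in V}$ be finitely many sets, not necessarily distinct, such that $\bigcup_{x\in P}F_x\not\subseteq\bigcup_{x\in D}F_x$ for all disjoint $P,D\subseteq V$ with $|P|=p$ and $|D|=d$. Suppose that each $F_x$ is a union of pieces $F_x^l$, $l\in\mathbb Z_M$, and that for every cyclic interval $J\subseteq\mathbb Z_M$ of length $p$ the tuple $(F_x^l)_{l\in J}$ takes at most $B$ values as $x$ varies. Then $|V|\leq M^2B$.
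\end{lemma}
\begin{proof}
Suppose that $|V|>M^2B$. As long as, for some $J$, some value of the tuple is taken by at least one and at most $M$ of the remaining indices, delete these indices. This happens at most $MB$ times, so some indices survive. We work with the survivors only. For every $x$ and $J$, at least $M+1=p+d$ indices agree with $x$ on $J$.

We build disjoint sets $P,D$, and keep a current index $x\in P$ and a cyclic interval $I$, possibly empty, such that
\begin{equation}\label{eq:inv}
\bigcup_{z\in P}F_z\subseteq\bigcup_{z\in D}F_z\cup\bigcup_{l\in I}F_x^l,\qquad |I|=p(d-|D|)-(p-|P|)(d-1).
\end{equation}
Start with any $x$, $P=\{x\}$, $D=\emptyset$ and $I=\mathbb Z_M$. While $|P|+|D|<p+d$, do the following.
\begin{itemize}
\item If $|I|\geq p$, let $J$ be the first $p$ positions of $I$. Add to $D$ an unused index that agrees with $x$ on $J$, and replace $I$ by $I\setminus J$.
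\item If $|I|<p$, let $J$ be an interval of length $p$ whose last $|I|$ positions form $I$. Add to $P$ an unused index that agrees with $x$ on $J$, make it the current index, and replace $I$ by $I\cup(\mathbb Z_M\setminus J)$. This increases $|I|$ by $d-1$.
\end{itemize}
Both steps preserve (\ref{eq:inv}). If $|P|=p$ and $|D|<d$, then $|I|\geq p$. If $|D|=d$ and $|P|<p$, then $|I|<p$. So the process ends with $|P|=p$ and $|D|=d$. Then $I=\emptyset$, and (\ref{eq:inv}) contradicts the hypothesis.
\end{proof}

\begin{theorem}\label{thm:sparse}
Let $d'\in\{d-1,d\}$ be positive, $1\le p\leq t$ and $0<\eps\leq1/2$. Suppose that $K=\frac{ps}{d(d'+p-1)}\geq1$. Every nonempty $(p,d')$-cover free and $(d,s)$-bounded family $\F$ on $[t]$ satisfies
$$\log|\F|\leq\big((1+7\eps)K+3\big)\log\frac ts+O\Big(\frac K\eps\log 2d\Big),$$
where the implied constant is absolute.
\end{theorem}
\begin{proof}
Let $r=\lfloor\eps d'\rfloor$, so that $r+1\leq d'$. We may assume that $\eps|\F|/2>r$. As in \cite{db}, choose distinct members $G_1,\ldots,G_r$ in turn, each adding as many points as possible to the union of the previous ones. Let $U$ be their union. If $F$ is any other member, then each $G_l$ added at least $|F\setminus U|$ points. Thus $(r+1)|F\setminus U|\leq|U\cup F|\leq s$, and $|F\setminus U|\leq 2s/(\eps d)$.

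Take $H$ from Lemma \ref{lem:freq}. By the pigeonhole principle there is a subfamily $V$ of $\F\setminus\{G_1,\ldots,G_r\}$ with $|V|\geq(\eps|\F|/2-r)/(s+1)^2$ on which
$$w_1=|F\setminus(U\cup H)|\leq(1+\eps)^2\frac sd\qquad\mbox{and}\qquad w_2=|(F\cap H)\setminus U|\leq\frac{2s}{\eps d}$$
are both constant. The sets $F\setminus U$, $F\in V$, satisfy the covering hypothesis of Lemma \ref{lem:chain} with $d'-r$ in place of $d$. Here $M=d'-r+p-1\geq(1-\eps)(d'+p-1)$, whence
$$\frac{pw_1}M\leq\frac{(1+\eps)^2}{1-\eps}K\leq(1+7\eps)K,\qquad\frac{pw_2}M\leq\frac{4K}\eps.$$

To define the pieces, list $F\setminus(U\cup H)$ in increasing order, and put into piece $l$, $0\leq l<M$, the points whose rank lies in $(lw_1/M,(l+1)w_1/M]$. Distribute $(F\cap H)\setminus U$ in the same way, using $w_2$. Any $p$ cyclically consecutive pieces contain at most $pw_1/M+1$ points outside $H$ and at most $pw_2/M+1$ points of $H$. For a given interval $J$ these points determine the pieces, because the number of points of each kind in each piece is fixed and the order is prescribed. Apply (\ref{eq:count}) to $[t]$ with $z=s/(td^2)$, and to $H$ with $z=1/d^2$. We may then take
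$$B=\Big(\frac{td^2}s\Big)^{(1+7\eps)K+1}e^{s/d^2}\cdot(d^2)^{4K/\eps+1}e^{2s/(\eps d^2)}.$$
Lemma \ref{lem:chain} gives $|\F|\leq\frac2\eps\big(d+(s+1)^2M^2B\big)$. The theorem follows, since $s\leq Kd^2$ and $M\leq d+t\leq2Kd^2\,t/s$.
\end{proof}

For separable families we need two further bounds. The first uses the four-cycle argument known for uniform families and for codes \cite{ff86,gg}.

\begin{theorem}\label{thm:sep}
{\rm (a)} For $0<\eps\leq1$, with an absolute implied constant,
$$\log n_{sep}(2,\cup_{\leq s},t)\leq\Big((1+\eps)^2\frac s3+2\Big)\log\frac ts+O\Big(\frac s\eps\Big).$$
{\rm (b)} For fixed $d\geq2$ and $s$, one has $\nsep=O(t^k)$, where $k=\big\lceil\lfloor s/d\rfloor/(d-1)\big\rceil$.
\end{theorem}
\begin{proof}
Let $\F$ be $\dd$-separable and $(d,s)$-bounded, and put $w=(1+\eps)^2s/d$. By Lemma \ref{lem:freq} there are a set $H$ and a subfamily $\F'$, with $|\F'|\geq\eps2^{-2s/\eps-1}|\F|$, whose members all have the same intersection with $H$ and have at most $w$ points outside $H$.

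(a) For each $F\in\F'$ partition $F\setminus H$ into sets $L$ and $R$ with $|L|\leq w/3+1$ and $|R|\leq2w/3$. Regard $F$ as the edge $(L,R)$ of a bipartite graph. Distinct members give distinct edges. By (\ref{eq:count}) with $z=s/t$, the two sides have $N_1\leq(t/s)^{w/3+1}e^s$ and $N_2\leq(t/s)^{2w/3}e^s$ vertices. The graph has no four-cycle, since the two pairs of opposite edges of such a cycle would have the same union. Summing $\deg R\leq1+\binom{\deg R}2$ over the second side gives $|\F'|\leq N_2+\binom{N_1}2$. As $2w/3=(1+\eps)^2s/3$, the bound follows.

(b) Choose $\eps$ so small that $\lfloor w\rfloor=\lfloor s/d\rfloor$. For $F\in\F'$, split $F\setminus H$ into $d-1$ parts of size at most $k$. If each part lay in another member of $\F'$, these members would cover $F$, including $F\cap H$. This is impossible, because $\F$ is $(d-1)$-cover free. So every member of $\F'$ has a subset of size at most $k$ that lies in no other member of $\F'$, and $|\F'|\leq(t+1)^k$.
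\end{proof}

\subsection{Probabilistic constructions}

Following \cite{ks}, we identify a word $x\in[q]^w$ with the set $\{(l,x_l):l\in[w]\}$. A code is then a $(d,dw)$-bounded family on $qw$ points. The next theorem is the deletion argument of \cite{bl,dpvs}, with the dependence on the parameters made explicit. We do not use the existence results of \cite{db}.

\begin{theorem}\label{thm:random}
Let $d\leq s\leq t$, $w=\lfloor s/d\rfloor$ and $\rho=\lfloor t/s\rfloor$. Then
$$\npcf\geq\frac12\Big\lfloor\frac14\rho^{pw/(d+p-1)}\Big\rfloor\quad\mbox{and, for $d\geq2$,}\quad\nsep\geq\frac12\Big\lfloor\frac18(\rho/e)^{dw/c_d}\Big\rfloor.$$
\end{theorem}
\begin{proof}
Let $q=d\rho$, so that $qw\leq t$, and choose $N$ independent uniformly random words of $[q]^w$. There are at most $N^m$ ways to select between 1 and $m$ of them. Conditionally on at most $d$ of the words, each symbol of another word is covered by them with probability at most $1/\rho$, independently of all other such symbols.

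For the first bound let $T=\rho^{pw/(d+p-1)}$ and $N=\lfloor T/4\rfloor$. The expected number of ways to cover $p$ words by at most $d$ others is at most $N^{p+d}\rho^{-pw}=N(N/T)^{p+d-1}\leq N/4$. The expected number of equal pairs is at most $N^2q^{-w}\leq N/4$. For some outcome, deleting one word from each such configuration leaves at least $N/2$ words.

For the second bound let $\gamma=d/c_d=\min\{1/(d-1),2/(d+1)\}$, and note that $\gamma d\geq1$. Put $T=(\rho/e)^{\gamma w}$ and $N=\lfloor T/8\rfloor$. We may assume that $N\geq1$, so that $\rho>e$. We bound the expected number of configurations of four kinds.
\begin{enumerate}
\item One word covered by at most $d-1$ others. The bound is $N^d\rho^{-w}\leq N(N/T)^{d-1}$.
\item Two words covered by at most $d$ others. The bound is $N^{d+2}\rho^{-2w}\leq N(N/T)^{d+1}$.
\item Two words that agree in at least $\kappa=\lceil\gamma w\rceil$ positions. The bound is $N^2\binom w\kappa q^{-\kappa}\leq N^2(e/\rho)^\kappa\leq N(N/T)$.
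\item Two words that agree in fewer than $\gamma w$ positions, together with $d-1$ others that cover both symbols wherever the two words differ. Since $2-\gamma\geq\gamma d\geq 1$, the bound is
$$N^{d+1}\sum_{m<\gamma w}\binom wm(d\rho)^{-m}\rho^{-2(w-m)}\leq N^{d+1}\rho^{-(2-\gamma)w}\Big(1+\frac1d\Big)^w\leq N(N/T)^d.$$
\end{enumerate}
Each bound is at most $N/8$. After deletion we thus obtain at least $N/2$ words with no such configuration. They are distinct, because the third kind is absent.

Suppose that distinct sets $S,S'$ of at most $d$ of these words have the same union, with $x\in S\setminus S'$, say. The absence of the first kind gives $|S'|=d$. Hence there is an $x'\in S'\setminus S$, and $|S|=d$ as well. The absence of the second kind gives $|S\cap S'|=d-1$. Wherever $x$ and $x'$ differ, both symbols must then be covered by $S\cap S'$. This yields a configuration of the third or fourth kind, a contradiction.
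\end{proof}

\subsection{Explicit constructions}

Theorem \ref{thm:random} yields the factor $\log(t/s)$, whereas Corollary \ref{cor:large} allows $\log(td/s)$. Algebraic codes attain the larger factor. Part (a) below is the construction of Kautz and Singleton \cite{ks}. Part (b) replaces Reed--Solomon codes by algebraic geometry codes, as was done, for example, in \cite{che}. To reach every length we refine a tower by intermediate fields, a device due to Ballet \cite{bal}.

We use the following result of Garcia and Stichtenoth \cite{gs}. For $q=\ell^2$, with $\ell$ a prime power, there is an explicit tower $E_1\subset E_2\subset\cdots$ of function fields with constant field $\mathbb F_q$ and with these properties: $E_1$ is rational; each $E_{\nu+1}/E_\nu$ is an elementary abelian extension of degree $\ell$; the genus of $E_\nu$ is at most $\ell^\nu$; and $\ell^2-\ell$ rational places of $E_1$ split completely in every $E_\nu$.

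\begin{theorem}\label{thm:explicit}
Let $d\leq s\leq t$ and $w=\lfloor s/d\rfloor$.

\noindent{\rm (a)} If $t\geq2w^2$, then $\ncf\geq\big(t/(2w)\big)^{\lceil w/d\rceil}$.

\noindent{\rm (b)} If $t\geq64ds$, then $\log\ncf\geq\big(1-8\sqrt{ds/t}\,\big)\,\frac wd\log\frac t{4w}$.
\end{theorem}
\begin{proof}
Let $m=\lceil w/d\rceil-1$. Since $dm<w$, a code of length $w$ in which distinct words agree in at most $m$ positions is $d$-cover free.

(a) Let $q$ be the power of 2 with $t/(2w)<q\leq t/w$. Then $q>w$. Evaluate the $q^{m+1}$ polynomials of degree at most $m$ over $\mathbb F_q$ at $w$ distinct points.

(b) Let $q=\ell^2$ be the power of 4 with $t/(4w)<q\leq t/w$. Then $\ell>\frac12\sqrt{td/s}\geq4$. Let $D\geq1$ be the least power of 2 with $D(\ell^2-\ell)>w$. Every step of the tower can be refined into extensions of degree 2. So there is a field $E$ with $E_1\subseteq E\subseteq E_\nu$ for some $\nu$, and $[E:E_1]=D$. It has more than $w$ rational places. Let $g$ be its genus.

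If $D=1$ then $g=0$. Otherwise $D(\ell^2-\ell)\leq2w$, and the Hurwitz formula gives $g-1<\ell^\nu/[E_\nu:E]=\ell D$, that is, $g\leq\ell D$. In both cases
$$g\leq\frac{2w}{\ell-1}\leq\frac{4w}\ell\leq8\,\frac wd\sqrt{\frac{ds}t}.$$
Choose distinct rational places $P_0,\ldots,P_w$, and evaluate the Riemann--Roch space $L(mP_0)$ at $P_1,\ldots,P_w$. A nonzero function of this space has at most $m<w$ zeros. So distinct functions give distinct words, which agree in at most $m$ positions. By Riemann's inequality the dimension of the space is at least $m+1-g\geq w/d-g$.
\end{proof}

\section{Optimal non-adaptive group testing}\label{sec:optimal}

We first determine the sizes of the families, and then translate the result into a statement about positive responses.

\begin{theorem}\label{thm:sizes}
Suppose that $d\geq2$, $s/d^2\to\infty$ and $t/s\to\infty$. Then
\begin{align*}
\log\nsep&\leq(1+o(1))\,\frac s{c_d}\log\frac{td}s,\\
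\log\ncf&\leq(1+o(1))\,\frac s{d^2}\log\frac{td}s.
\end{align*}
Both hold with equality if, in addition, $t/(ds)\to\infty$ or $t\geq2s^2/d^2$.
\end{theorem}
\begin{proof}
Every sequence of parameters has a subsequence on which $d$ is constant or tends to infinity. It therefore suffices to treat these two cases. In both, $\lfloor s/d\rfloor\sim s/d$.

Let $d$ be constant, so that $\log(td/s)\sim\log(t/s)$. For cover free families apply Theorem \ref{thm:sparse} with $p=1$ and $d'=d$. For separable families apply it with $p=1$ and $d'=d-1$ if $d\geq3$, and use Theorem \ref{thm:sep}(a) if $d=2$. Since $\eps$ can be any small constant, the upper bounds follow. Theorem \ref{thm:random} gives the matching lower bounds.

Let $d\to\infty$. Then $c_d\sim d^2$, and recall that $\ncf\leq\nsep$. Fix $0<\eps<1$ and put $k=\lceil s/((1-\eps)d^2)\rceil$. Then $k\to\infty$, and eventually $s/d\leq dk\leq t$. By Corollary \ref{cor:large},
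$$\log\nsep\leq\log d+k\log\frac{td}s+k\log\frac{90}{\eps^2}=\frac{1+o(1)}{1-\eps}\cdot\frac s{d^2}\log\frac{td}s.$$
This proves the upper bounds. The lower bounds follow from Theorem \ref{thm:explicit}(b) if $t/(ds)\to\infty$, and from Theorem \ref{thm:explicit}(a) if $t\geq2s^2/d^2$.
\end{proof}

\begin{theorem}\label{thm:pd}
Suppose that $1\le p\leq t$, $\frac{ps}{d(d+p)}\to\infty$ and $\log2d=o(\log(t/s))$. Then
$$\log\npcf=(1+o(1))\,\frac{ps}{d(d+p-1)}\log\frac ts.$$
\end{theorem}
\begin{proof}
The upper bound is Theorem \ref{thm:sparse} with $d'=d$ and $\eps$ an arbitrarily small constant. The hypotheses imply that $s/d\to\infty$ and $t/s\to\infty$, so Theorem \ref{thm:random} gives the lower bound.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Suppose that $d\geq2$, $n\to\infty$, $t/\log n\to\infty$ and $t=n^{o(1)}$, and put
$$y^*=\frac{c_d\log n}{\log\big(t/(d\log n)\big)}.$$
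{\rm (a)} If $t\geq d^2\log n$, then $\y(d,n,t)\geq(1-o(1))\,y^*$.

\noindent{\rm (b)} If $t\geq d^2\log n\cdot\min\{d,\log n\}$, then $\y(d,n,t)=(1+o(1))\,y^*$.
\end{theorem}
\begin{proof}
Let $Q=t/(d\log n)$. From $t\geq d^2\log n$ we get $Q\geq\sqrt{t/\log n}\geq d$, so $Q\to\infty$. Also $\log Q\leq\log t=o(\log n)$. Fix $\theta>0$ and let $s=\lfloor\theta y^*\rfloor$. Since $d^2/2\leq c_d\leq d^2$, we have
$$\frac s{d^2}=\Theta\Big(\frac{\log n}{\log Q}\Big)\to\infty,\qquad\frac{td}s=\Theta(Q\log Q),\qquad\frac ts=\Omega(\log Q)\to\infty.$$
Thus Theorem \ref{thm:sizes} applies, and $\frac s{c_d}\log\frac{td}s\sim\theta\log n$.

If $\theta<1$, then eventually $\nsep<n$, that is, $\y(d,n,t)>s$. This proves (a).

For (b), take $\theta>1$. By splitting the sequence in two, we may assume that $t\geq d^3\log n$ throughout, or that $t\geq d^2\log^2n$ throughout. In the first case $Q\geq d^2$, so $t/(ds)=\Omega(\log Q)\to\infty$. In the second case $s^2/d^2=O(d^2\log^2n/\log^2Q)=o(t)$. In both cases equality holds in Theorem \ref{thm:sizes}. Hence eventually $\nsep\geq n$, that is, $\y(d,n,t)\leq s$.
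\end{proof}

The proof shows that for $d\to\infty$ the value in (b) is attained by the explicit families of Theorem \ref{thm:explicit}. For bounded $d$ our optimal algorithm comes from the probabilistic construction.

Finally, we consider the case in which $n$ is polynomial in $t$. We use the following special case of \cite[Theorem 1.1]{lsz}: for fixed $d\geq5$ and $w\geq d+2$, and $t\to\infty$, there are $\dd$-separable families of $w$-subsets of $[t]$ with $\Omega(t^{\lceil w/(d-1)\rceil})$ members.

\begin{theorem}\label{thm:steps}
Let $k$ be a fixed positive integer.

\noindent{\rm (a)} If $d\to\infty$ and $d(t/d)^k\ll n\ll(t/d)^{k+1}$, then $\y(d,n,t)=(1+o(1))\,kd^2$.

\noindent{\rm (b)} If $d\geq5$ is fixed, $k\geq2$ and $t^k\ll n\ll t^{k+1}$, then eventually $\y(d,n,t)=d\big((d-1)k+1\big)$.
\end{theorem}
\begin{proof}
(a) The hypothesis implies that $t/d^2\to\infty$. For fixed $0<\eps<1$ and $s=\lfloor(1-\eps)kd^2\rfloor$, Corollary \ref{cor:large} gives $\nsep=O(d(t/d)^k)=o(n)$. For $s=d(dk+1)$, Theorem \ref{thm:explicit}(a) gives $\ncf=\Omega((t/d)^{k+1})$, which eventually exceeds $n$.

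(b) Here $t\to\infty$. Let $w=(d-1)k+1$, so that $w\geq d+2$. For $s=dw-1$, Theorem \ref{thm:sep}(b) gives $\nsep=O(t^k)=o(n)$. The families of \cite{lsz} are $(d,dw)$-bounded and have $\Omega(t^{k+1})$ members, so $s=dw$ eventually suffices.
\end{proof}

\end{document}
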